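# How much independence does variable selection need when the dimension exceeds the sample size?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of explanatory variables in multivariate linear regression when only every $t$ of the $n$ error vectors are independent, $t\in\{2,3,4\}$. The design has an intercept, a fixed number of columns and leverages of order $1/n$. The number $p$ of responses and the error covariance matrix are arbitrary. Under a fourth-moment condition and for strong signals, the scalar-type generalized $C_p$ criterion with a constant penalty greater than one is consistent for all such errors if and only if the leading $n^{4-t}$ principal components carry a vanishing share of the total variance. For normal margins we determine the order of the weakest signal that any rule can select consistently. For $t=3$ this result takes the covariance matrix to be known only within a factor of two. For spherical errors the order is $\min\{p,(n^{4-t}p)^{1/2}\}$. For two equal groups and pairwise independent standard normal errors, we obtain exact worst-case error probabilities. In particular, the prediction error criterion can fail with limiting probability $1/2$ whenever $p\to\infty$ and $p\le(2/\pi)n^2$.

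*Key words and phrases.* Limited independence, Minimax signal threshold, Multivariate linear regression, Selection consistency, Sphericity condition.

## 1. Introduction

Consider the multivariate linear regression
$$Y=X\Theta+\mathcal E,$$
where $Y$ is an $n\times p$ matrix of responses, $X$ is a non-random $n\times k$ matrix of rank $k$, and the rows of $\mathcal E$ have a common distribution with mean zero and covariance matrix $\Sigma$. A variable selection rule is consistent if it identifies the non-zero rows of $\Theta$ with probability tending to one.

Having many responses can help with this task. Criteria with a constant penalty overfit when $p$ is fixed, but they can be consistent when $p$ grows with $n$ (Fujikoshi *et al.*, 2014; Yanagihara *et al.*, 2015; see Bai *et al.*, 2026, for recent developments). For $p>n$, Oda (2020) studied the scalar-type generalized $C_p$ ($SGC_p$) criterion, which includes the prediction error (PE) criterion of Fujikoshi *et al.* (2011). His Theorem 1 states that every constant penalty greater than one is consistent under the sphericity condition $\mathrm{tr}(\Sigma^2)/\mathrm{tr}(\Sigma)^2\to0$ and conditions on the fourth moment and the signal. An unusual feature of that paper is that independence is replaced by a moment condition on *pairs* of error vectors.

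This raises a question: how much independence among the observations is needed before a large dimension helps? We answer it for $t$-wise independent errors, for designs with an intercept, fixed $k$ and leverages $O(1/n)$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma$, with $\sigma_a=0$ for $a>p$. For $t\in\{2,3,4\}$ put
$$N=n^{4-t},\qquad s_t=\sum_{a\le N}\sigma_a,\qquad \rho_t=s_t+\Big(N\sum_{a>N}\sigma_a^2\Big)^{1/2}.\tag{1}$$

Our first conclusion is that, for strong signals and under a fourth-moment bound, the exact replacement for the sphericity condition is $s_t/\mathrm{tr}(\Sigma)\to0$. Thus each order of independence lost below four costs a factor $n$ in dimension. In particular, the constant-penalty statement of Oda (2020) is false under its pairwise hypothesis, although it is unaffected for independent errors.

Our second conclusion is that no other method avoids this loss. For normal margins, a uniformly consistent rule exists if and only if the non-centrality parameters are of larger order than $\rho_t$, and a suitable $SGC_p$ criterion is then such a rule. For $t=2,4$ this holds even if $\Sigma$ is known. For $t=3$ it holds if $\Sigma$ is known within a factor of two.

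For independent normal observations, the testing rate $\rho_4\asymp\mathrm{tr}(\Sigma^2)^{1/2}$ is known (Laurent *et al.*, 2012; Blanchard and Fermanian, 2021). It is also classical that four-wise independence determines the variance of a quadratic form (e.g., Alon *et al.*, 1999). The new cases are therefore $t=2$ and $t=3$. For scalar variables, pairwise and triplewise independence are known to invalidate the central limit theorem (Janson, 1988; Boglioni Beaulieu *et al.*, 2021). Benjamini *et al.* (2012) and Narayanan (2018) studied the extreme behavior of given functions of bits with limited independence. A lower bound for all selection rules requires more than the failure of one statistic. We construct error vectors, any $t$ of which are exactly independent and normal, that imitate the whole data matrix produced by a signal.

Section 2 fixes the notation and assumptions. Section 3 states the results, and section 4 evaluates them for several covariance structures. Section 5 discusses their scope. All proofs are in the Appendix.

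## 2. Preliminaries

**2.1. Models and Criteria.** Write $X=(x_1,\dots,x_k)$, $\Theta=(\theta_1,\dots,\theta_k)'$ and $\mathcal E=(\varepsilon_1,\dots,\varepsilon_n)'$, where $k\ge2$ and $x_1=\mathbf 1_n$. The candidates are the subsets $J$ of $\omega=\{1,\dots,k\}$ that contain $1$. The true subset is $J_*=\{1\}\cup\{\ell:\theta_\ell\ne0\}$. Let $k_J=\#J$, and let $P_J$ be the projection onto the span of the columns in $J$. The strength of the signal is measured by
$$\delta_\ell^2=x_\ell'(I_n-P_{\omega\setminus\{\ell\}})x_\ell\,\|\theta_\ell\|^2,\qquad \delta_{\min}=\min_{\ell\in J_*\setminus\{1\}}\delta_\ell,$$
with $\min\emptyset=\infty$. With $S=Y'(I_n-P_\omega)Y/(n-k)$, the criterion is
$$SGC_p(J|\alpha)=\frac{\mathrm{tr}\{Y'(I_n-P_J)Y\}}{\mathrm{tr}(S)}+\alpha k_J .$$
We denote a minimizer by $\hat J_\alpha$. The PE criterion corresponds to $\alpha=2$.

**2.2. Assumptions for Consistency.** Limits are taken as $n\to\infty$ with $k$ fixed. The dimension $p$ and the matrix $\Sigma\neq O$ may depend on $n$ in any way. For a constant $B\ge1$, we use the following assumptions.

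- A1. $\max_i(P_\omega)_{ii}\le B/n$.
- A2. The $\varepsilon_i$ are identically distributed with mean zero, covariance matrix $\Sigma$ and finite fourth moments, and any $t$ of them are independent.
- A3. $\kappa_4\le B\,\mathrm{tr}(\Sigma)^2$, where $\kappa_4=E\|\varepsilon_1\|^4-\mathrm{tr}(\Sigma)^2-2\mathrm{tr}(\Sigma^2)$.

Under A1, every unit vector $v$ in the column space of $X$ satisfies $v_i^2\le B/n$. The letter $C$ denotes constants depending only on $k$ and $B$. Since $N\sigma_{N+1}\le s_t$, we have
$$\max\{s_t,\ \mathrm{tr}(\Sigma^2)^{1/2}\}\le\rho_t\le2\{s_t\,\mathrm{tr}(\Sigma)\}^{1/2}.\tag{2}$$

Let $\mathcal N_t(\Sigma)$ be the class of laws of matrices with $n$ rows, any $t$ of which are independent $N(0,\Sigma)$ vectors. These laws satisfy A2 and A3 with $\kappa_4=0$. Define the minimax risk
$$\mathcal R_t(\delta,\Sigma)=\inf_{\hat J}\big\{\sup P(\hat J\not\subset J_*)+\sup P(\hat J\not\supset J_*)\big\}.$$
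The infimum is over all selection rules, which may depend on $\delta$ and $\Sigma$. Both suprema are over all $\Theta$ with $\delta_{\min}\ge\delta$ and all error laws in $\mathcal N_t(\Sigma)$. We write $\overline{\mathcal R}_t(\delta,\Sigma)$ when the error law may belong to any $\mathcal N_t(\tilde\Sigma)$ with $\Sigma/2\preceq\tilde\Sigma\preceq\Sigma$.

## 3. Main Results

**3.1. Sufficient Conditions for Consistency.** Put $r_t=\rho_t+\{\max(\kappa_4,0)/n\}^{1/2}$. We begin with a first-moment bound (Appendix A).

LEMMA 1. *Suppose that A1–A3 hold and $n\ge2k$. For every unit vector $v$ in the column space of $X$,*
$$E\big|\|\mathcal E'v\|^2-\mathrm{tr}(\Sigma)\big|\le Cr_t,\qquad E|\mathrm{tr}(S)-\mathrm{tr}(\Sigma)|\le C\min\{r_t,\ n^{-1/2}\mathrm{tr}(\Sigma)\}.$$

This gives a finite-sample bound on the selection error (Appendix A).

THEOREM 1. *Suppose that A1–A3 hold and $n\ge2k$. If $\gamma=(\alpha-1)\mathrm{tr}(\Sigma)$ satisfies $0<\gamma\le\delta_{\min}^2/(8k)$, then*
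$$P(\hat J_\alpha\ne J_*)\le C\big(r_t/\gamma+n^{-1/2}\big).$$

**3.2. Necessary and Sufficient Conditions.** The main task is to show that $\rho_t$ cannot be reduced. Fix a unit vector $v$ with $v_i^2\le B/n$, and let $H=I_n-\mathbf 1_n\mathbf 1_n'/n$. We use two kinds of laws on $n\times q$ matrices.

- A *null law* is the law of $HZ$, where the law of $Z$ is in $\mathcal N_t(I_q)$.
- An *alternative law* is the law of $H(Z+v\mu')$. Here $(\mu,\Omega)$ is random, $\mu$ is bounded, $I_q/2\preceq\Omega\preceq I_q$, and the conditional law of $Z$ is in $\mathcal N_t(\Omega)$. It has *strength* $\tau$ if $\|\mu\|^2=\tau q$.

The *overlap* of two laws is one minus their total variation distance. The next two lemmas account for the two terms of $\rho_t$. They are proved in Appendices B–D, with $\Omega=I_q$ when $t=2$ or $t=4$.

LEMMA 2. *For every $K\ge1$ there is $c_K>0$ such that the following hold in dimension $q=N$ for all large $n$.*

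(i) *Some null law and some alternative law of strength at least $K$ have overlap at least $c_K$.*

(ii) *Some law in $\mathcal N_t(I_N)$ satisfies $P(\|Z'v\|^2\ge KN)\ge c_K$.*

LEMMA 3. *Let $n$ be large and $c_0=1/(4B)$. Let $q=N$ if $t=3,4$, and let $q\ge N$ be arbitrary if $t=2$. There exist a null law $P$, an alternative law $Q$ of strength $c_0(N/q)^{1/2}$, and a measure $\tilde Q\le Q$ such that*
$$\tilde Q\ll P,\qquad\int(d\tilde Q/dP)^2\,dP\le C.$$
*Here $\tilde Q=Q$ if $t=3,4$, and $\tilde Q$ has mass at least $1-q^{-2}$ if $t=2$.*

Lemma 2 (ii) leads to the exact condition for a constant penalty (Appendix E).

THEOREM 2. *Suppose that A1 holds, $J_*\ne\omega$ and $\delta_{\min}^2/\mathrm{tr}(\Sigma)\to\infty$. Fix $\alpha>1$ and $t\in\{2,3,4\}$. Then $\hat J_\alpha$ is consistent for every sequence of error laws satisfying A2 and A3 if and only if*
$$\frac{\sigma_1+\cdots+\sigma_{n^{4-t}}}{\mathrm{tr}(\Sigma)}\to0.\tag{3}$$
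*If (3) fails, consistency fails for a sequence of laws in $\mathcal N_t(\Sigma)$.*

For $t=4$, (3) is equivalent to the sphericity condition. We next consider arbitrary rules (Appendix F).

THEOREM 3. *Suppose that A1 holds and $t\in\{2,3,4\}$. For any sequences $\Sigma$ and $\delta>0$,*
$$\overline{\mathcal R}_t(\delta,\Sigma)\to0\quad\Longleftrightarrow\quad\delta^2/\rho_t\to\infty .$$
*For $t=2,4$ the same equivalence holds for $\mathcal R_t(\delta,\Sigma)$. If $\delta^2/\rho_t\to\infty$, the $SGC_p$ criterion with $\alpha=1+\delta\rho_t^{1/2}/\mathrm{tr}(\Sigma)$ is uniformly consistent over these classes.*

The lower bound for $t=4$ uses independent rows. Hence independence beyond order four does not lower the threshold.

**3.3. Exact Error Probabilities under Pairwise Independence.** Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Define a continuous decreasing function $\Psi$ on $[0,\infty]$ by
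$$\Psi\Big(\frac{\phi(z)}{1-\Phi(z)}\Big)=1-\Phi(z)\quad(z\in\mathbb R),\qquad\Psi(0)=1,\quad\Psi(\infty)=0.$$
The following theorem is proved in Appendix G.

THEOREM 4. *Let $k=2$, let $x_2$ be the indicator of exactly half of the observations, and let $p\to\infty$.*

(i) *If $J_*=\{1\}$, $\alpha>1$ is fixed and $p/n^2\to c\in[0,\infty]$, then*
$$\sup_{\mathcal N_2(I_p)}P(\hat J_\alpha\ne J_*)\to\min\big\{\alpha^{-1},\ \Psi\big((\alpha-1)\sqrt c\big)\big\}.$$

(ii) *If $p=o(n^2)$ and $\delta^2/p\to\vartheta\in(0,\infty)$, then $\mathcal R_2(\delta,I_p)\to\min\{1,\vartheta^{-1}\}$.*

The values $\alpha^{-1}$ and $\vartheta^{-1}$ are the bounds given by Markov's inequality. For $p=o(n^2)$, therefore, no rule gains any worst-case concentration from averaging over the responses.

REMARK. With $c<\infty$, the setting of Theorem 4 (i) satisfies the pairwise moment condition and assumptions A1, A2, A3′ and A4 of Oda (2020). It is thus a counterexample to the second part of his Theorem 1. The gap is in his Lemma B.1 (iii), whose proof discards expectations involving three or four distinct rows. Four-wise independence justifies that step.

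The second part of his Theorem 3 is affected in the same way. Since $S+\lambda^{-1}\mathrm{tr}(S)I_p\preceq(1+\lambda^{-1})\mathrm{tr}(S)I_p$, his ridge-type criterion with $\lambda=1$ and $\alpha=2/p$ overfits in this example whenever $\hat J_4$ does.

## 4. Examples

Table 1 evaluates (1) and (3). Its first row includes the autoregressive structure with a fixed correlation.

*Table 1. Signal thresholds and conditions for a constant penalty.*

| Covariance structure | Order of $\rho_t$ | Condition (3) |
|---|---|---|
| Eigenvalues bounded away from $0$ and $\infty$ | $\min\{p,(n^{4-t}p)^{1/2}\}$ | $p/n^{4-t}\to\infty$ |
| $\sigma_a=a^{-b}$, $1/2<b<1$ | $\min(p,n^{4-t})^{1-b}$ | $p/n^{4-t}\to\infty$ |
| $\sigma_a=a^{-1}$ | $1+\log\min(p,n^{4-t})$ | $p\to\infty$ if $t=4$; $\log p/\log n\to\infty$ if $t=2,3$ |
| Unit variances, fixed positive equicorrelation | $p$ | never holds |

For instance, let $\Sigma=I_p$ and $p=n^2$. The thresholds for $\delta^2$ are $n$, $n^{3/2}$ and $n^2$ under four-wise, triplewise and pairwise independence, respectively. In the third row, no polynomial growth of $p$ compensates for the loss of four-wise independence.

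For the PE criterion, the limit in Theorem 4 (i) equals $1/2$ for all $c\le2/\pi$. It falls to $0.05$ only at $c\approx4.3$.

## 5. Conclusions and Discussions

Under $t$-wise independence, $n^{4-t}$ uncorrelated responses can fluctuate together as much as a single response with their total variance. This determines both the range of validity of a constant penalty and the weakest selectable signal. A diverging penalty is more robust. By Theorem 1 and (2), pairwise independence suffices whenever $\alpha\to\infty$ and $\alpha\,\mathrm{tr}(\Sigma)/\delta_{\min}^2\to0$. This gives further support to the practical recommendation of Oda (2020).

Our lower bounds are worst-case statements, and the unfavorable error laws depend on the design. For $t=2$ the minimax bound uses the unknown intercept. For $t=3$ we have not settled the case of an exactly known $\Sigma$, nor obtained exact constants.

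## Appendix

**A. Proofs of Lemma 1 and Theorem 1.** Write $\varepsilon_i=\xi_i+\eta_i$, where $\xi_i$ is the projection onto the leading $\min(N,p)$ eigenvectors of $\Sigma$. Then
$$\|\mathcal E'v\|^2=\sum_iv_i^2\|\varepsilon_i\|^2+\sum_{i\ne j}v_iv_j\xi_i'\xi_j+\sum_{i\ne j}v_iv_j\eta_i'\eta_j .$$
Let $V=\mathrm{Var}(\|\varepsilon_1\|^2)=\kappa_4+2\mathrm{tr}(\Sigma^2)$. The first sum has mean $\mathrm{tr}(\Sigma)$ and variance at most $BV/n\le2Br_t^2$. The second sum equals $\|\sum v_i\xi_i\|^2-\sum v_i^2\|\xi_i\|^2$. Both terms are non-negative with mean $s_t$, so its $L_1$ norm is at most $2s_t$.

For the third sum, $E(\eta_i'\eta_j)^2=T_N:=\sum_{a>N}\sigma_a^2$ when $i\neq j$.

- If $t=2$, its $L_1$ norm is at most $(\sum|v_i|)^2T_N^{1/2}\le nT_N^{1/2}$.
- If $t=3$, the variables $\eta_i'\eta_j$ $(j\ne i)$ are uncorrelated for each fixed $i$. The bound becomes $\sum|v_i|T_N^{1/2}\le(nT_N)^{1/2}$.
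- If $t=4$, terms with different unordered pairs are uncorrelated. The bound becomes $(2T_N)^{1/2}$.

This proves the first inequality. Applying it to an orthonormal basis of the column space in the identity $(n-k)\mathrm{tr}(S)=\sum\|\varepsilon_i\|^2-\mathrm{tr}(\mathcal E'P_\omega\mathcal E)$ gives
$$E|\mathrm{tr}(S)-\mathrm{tr}(\Sigma)|\le C\{(V/n)^{1/2}+r_t/n\}.$$
By A3 and (2), $V\le C\,\mathrm{tr}(\Sigma)^2$ and $r_t\le C\,\mathrm{tr}(\Sigma)$. Lemma 1 follows.

For Theorem 1, put
$$\Delta_J=\|(I_n-P_J)X\Theta\|_F^2,\quad U_J=\mathrm{tr}\{\Theta'X'(I_n-P_J)\mathcal E\},\quad e_J=\mathrm{tr}(\mathcal E'P_J\mathcal E)-k_J\mathrm{tr}(S).$$
Then
$$\mathrm{tr}(S)\,SGC_p(J|\alpha)-\mathrm{tr}(\mathcal E'\mathcal E)=\Delta_J+2U_J+(\alpha-1)k_J\mathrm{tr}(S)-e_J.\tag{A.1}$$
We have $E|e_J|\le Cr_t$ and $EU_J^2\le\sigma_1\Delta_J\le r_t\Delta_J$. Moreover, $\Delta_J=U_J=0$ if $J\supset J_*$, and $\Delta_J\ge\delta_{\min}^2\ge8k\gamma$ otherwise. Hence, outside an event of probability at most $C(r_t/\gamma+n^{-1/2})$,
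$$|e_J|\le\gamma/5,\qquad|U_J|\le\Delta_J/4\quad\text{for all }J,\qquad\tfrac12\le\mathrm{tr}(S)/\mathrm{tr}(\Sigma)\le2.$$
When these hold, (A.1) exceeds its value at $J_*$ by at least $\gamma/2-2\gamma/5>0$ for $J\supsetneq J_*$. For $J\not\supset J_*$ the excess is at least $4k\gamma-2k\gamma-2\gamma/5>0$. □

**B. Proofs of Lemmas 2 and 3 for $t=3,4$.** If $f\ge0$ and $\int f\,dP\le1$, the Cauchy–Schwarz inequality applied to $f^2=\min(f,1)\cdot f\max(f,1)$ gives
$$\int\min(f,1)\,dP\ge\frac{(\int f\,dP)^2}{1+\int f^2dP}.\tag{B.1}$$
Multiplication by $H$ cannot decrease an overlap or increase the second moment of a likelihood ratio, so we omit $H$ in this appendix.

For $t=4$ we have $q=1$. Take $P=N(0,I_n)$ and $Q=N(\tau^{1/2}v,I_n)$. Then $\int(dQ/dP)^2dP=e^\tau$, and $v'Z$ is standard normal under $P$. All claims follow.

For $t=3$ we have $q=n$. Put $a_i=(c_0n)^{1/2}v_i$, so that $a_i^2\le1/4$. The density $\phi_i$ of $N(a_i,3/4)$ satisfies
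$$\sup\phi_i/\phi=(4/3)^{1/2}e^{2a_i^2}<2,$$
so $2\phi-\phi_i$ is also a density.

We use the classical triplewise independent bits given by a random affine function. Choose $m$ with $n\le2^m<2n$, and evaluate a uniformly random affine map $\mathbb F_2^m\to\mathbb F_2$ at $n$ distinct points. Any three values are independent fair bits, because three distinct points are affinely independent over $\mathbb F_2$. All values equal $1$ with probability at least $1/(4n)$. Given the bits, draw coordinate $i$ independently from $\phi_i$ if its bit is $1$, and from $2\phi-\phi_i$ otherwise. Boglioni Beaulieu *et al.* (2021) pass from bits to prescribed margins in a similar way.

The resulting column has a law $P_1\in\mathcal N_3(1)$ with $Q_1\le4nP_1$, where $Q_1=N\big((c_0n)^{1/2}v,\tfrac34I_n\big)$. Let $P=P_1^{\otimes n}$. For a fixed integer $L$, obtain $Q$ by replacing $P_1$ with $Q_1$ in a uniformly random set of $L$ columns. This is an alternative law of strength $Lc_0$. If $M_1,M_2$ are two independent such sets, then
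$$\int(dQ/dP)^2dP\le E(4n)^{\#(M_1\cap M_2)}\le\sum_{d=0}^L\binom Ld\Big(\frac Ln\Big)^d(4n)^d=(1+4L)^L.$$
Taking $L=1$ proves Lemma 3. Taking $L\ge2K/c_0$ and using (B.1) proves Lemma 2 (i). For this $L$, the set $\{Z:\|Z'v\|^2\ge Kn\}$ has $Q$-probability tending to one. By the Cauchy–Schwarz inequality its $P$-probability is at least $(1-o(1))(1+4L)^{-L}$, which proves Lemma 2 (ii). □

**C. Construction of Pairwise Independent Normal Vectors.** In this appendix $q\ge n^{3/2}$, $n$ is large, and all $o(1)$ terms are uniform in $q$. For matrices, $\|\cdot\|$ and $o(1)$ refer to the operator norm.

Let $\mathcal U$ be the set of symmetric $n\times n$ matrices with unit diagonal, and let $\mathcal U_+$ be its positive semidefinite part. For a measure $\nu$ on $\mathcal U$, let $\nu_{ij}$ be the marginal of the entry $(i,j)$, $i<j$. Let $\beta_q$ be the law of the inner product of two independent uniform unit vectors in $\mathbb R^q$. Call a probability law on $\mathcal U_+$ *$q$-admissible* if all these marginals equal $\beta_q$.

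For $\Gamma\in\mathcal U_+$ and $R=(R_1,\dots,R_n)$, put
$$Z_q(\Gamma,R)=\mathrm{diag}(R)\,(\Gamma^{1/2},0_{n\times(q-n)})\,O,$$
where $O$ is an independent Haar orthogonal matrix. Suppose that the $R_i^2$ are independent $\chi_q^2$ variables and that the conditional law of $\Gamma$ given $R$ is $q$-admissible. Then $Z_q(\Gamma,R)$ has a law in $\mathcal N_2(I_q)$. Indeed, each pair of rows is rotation invariant, and its Gram matrix has the same law as for two independent standard normal vectors.

We use two standard facts.

(F1) Suppose that the entries of $\Gamma\in\mathcal U$ above the diagonal are independent. Suppose also that they are bounded by $O(q^{-1/2}\log q)$, or have laws at most a constant times $\beta_q$. Then $\|\Gamma-E\Gamma\|\le q^{-1/7}$ with probability at least $1-q^{-4}$.

To see this, recall that a symmetric matrix with independent centered entries of sub-Gaussian norm at most $b$ has norm at most $Cb(\sqrt n+x)$ with probability at least $1-4e^{-x^2}$ (Vershynin, 2018, Corollary 4.4.8). Take $b=O(q^{-1/2}\log q)$ and $x=\log q$, and use $\sqrt n\le q^{1/3}$.

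(F2) Let $\zeta$ have a density at most $A\phi\,1_{[-L,L]}$, where $L\le\log q$. Let $|m|\le h=O(1)$ and $1-o(1)\le b\le1$. Then the law of $q^{-1/2}(b\zeta+m)$ is at most $(1+o(1))Ae^{hL+h^2/2}\beta$, for both $\beta=\beta_q$ and $\beta=\beta_{q-1}$.

Indeed, $\beta_q$ has density proportional to $(1-x^2)^{(q-3)/2}$. After scaling by $\sqrt q$, both densities are $(1+o(1))\phi$ uniformly on $[-2\log q,2\log q]$. Also $\phi(x)/\phi(bx+m)\le e^{hL+h^2/2}$ for $|x|\le L$.

The next lemma completes a partial law to an exactly admissible one. Part (i) adapts the idea of repairing marginals by mixing, used for bits by Alon *et al.* (2003).

LEMMA C.1. (i) *If a measure $\lambda$ on $\mathcal U_+$ has mass $1-\epsilon$ and all $\lambda_{ij}\le\beta_q$, then some $q$-admissible law dominates $(1-n^2\epsilon)\lambda$.*

(ii) *Fix $\eta>0$. Suppose that a measure $\nu$ on $\mathcal U$ satisfies*
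$$\nu_{ij}\le\beta_q\ \ (i<j),\qquad\int\Gamma\,d\nu\preceq(1-\eta)I_n,\qquad\nu(\mathcal U\setminus\mathcal U_+)\le q^{-3}.$$
*Then, for large $n$, some $q$-admissible law dominates $(1-q^{-1})\nu|_{\mathcal U_+}$.*

*Proof.* (i) We may assume $\epsilon>0$. Let $K_{ij}$ be the law of the Gram matrix of $n$ unit vectors chosen as follows. Vectors $i$ and $j$ have inner product with law $(\beta_q-\lambda_{ij})/\epsilon$, and the other vectors are independent and uniform. Every other off-diagonal entry then has law $\beta_q$. Hence each marginal of $\lambda+\epsilon\sum_{i<j}K_{ij}$ equals $[1+\epsilon\{\binom n2-1\}]\beta_q$. Normalizing proves (i).

(ii) The diagonal of the matrix inequality shows that $\nu$ has mass $w\le1-\eta$. Let $\nu^c$ be the law with independent entries whose marginals are $(\beta_q-\nu_{ij})/(1-w)\le\beta_q/\eta$. Its mean is $(I_n-\int\Gamma d\nu)/(1-w)\succeq\eta I_n$. By (F1), $\nu^c(\mathcal U_+)\ge1-q^{-4}$. Apply (i) to the restriction of $\nu+(1-w)\nu^c$ to $\mathcal U_+$, for which $n^2\epsilon\le2n^2q^{-3}\le q^{-1}$. □

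These constructions depend measurably on $\lambda$ and $\nu$.

We now absorb a signal into a Gram matrix. Let $q\ge2n^{3/2}$ and $\tau=O(\min\{1,n/\sqrt q\})$. Put
$$a=(\tau q)^{1/2}v,\qquad D_{ij}=\tfrac12(v_i-v_j)^2,$$
so that $D_{ij}\le2B/n$ and $\|D\|\le2B$. Let $g_i\sim N(0,1)$ and $\tilde R_i^2\sim\chi^2_{q-1}$ be mutually independent, and put $R_i^2=g_i^2+\tilde R_i^2$. For $\Gamma\in\mathcal U_+$ define the $n\times q$ matrix
$$W=\big(g+a,\ Z_{q-1}(\Gamma,\tilde R)\big)O,$$
with a further independent Haar matrix $O$. Define $T:\mathcal U\to\mathcal U$, depending on $(g,\tilde R)$, by
$$(T\Gamma)_{ij}=\frac{\tilde R_i\tilde R_j\Gamma_{ij}+g_ig_j-(g_i-g_j)(a_i-a_j)-\tau qD_{ij}}{R_iR_j}.$$
Expanding the square shows that the rows of $W$ satisfy
$$\|W_i-W_j\|^2=R_i^2+R_j^2-2R_iR_j(T\Gamma)_{ij}.\tag{C.1}$$

Let $G$ be the event that $|g_i|\le\log q$ and $|R_i^2/q-1|\le q^{-1/2}\log q$ for all $i$. Normal and chi-square tail bounds give $P(G^c)\le q^{-3}$. Since $\max|a_i|=O(q^{1/4})$, on $G$ we have
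$$(T\Gamma)_{ij}=b_{ij}\Gamma_{ij}-\tau D_{ij}+O(q^{-3/4}\log q),\qquad1-O(q^{-1}\log^2q)\le b_{ij}\le1,\tag{C.2}$$
where neither $b_{ij}$ nor the remainder depends on $\Gamma$. Because $n\le q^{2/3}$, it follows that
$$T\Gamma=\Gamma-\tau D+o(1)\tag{C.3}$$
uniformly on $G$ and over $\Gamma$ with entries in $[-1,1]$.

For a measure $\nu$ on $\mathcal U_+$, let $Q[\nu]$ be the measure induced by $HW$ when $(g,\tilde R)$ is restricted to $G$ and $\Gamma$ is drawn independently from $\nu$.

LEMMA C.2. (i) *If a $(q-1)$-admissible law dominates $\nu$, then an alternative law of strength $\tau$, with $\Omega=I_q$, dominates $Q[\nu]$.*

(ii) *Suppose that for each $(g,\tilde R)\in G$ a $q$-admissible law, chosen measurably, dominates the image measure $T\nu$. Then a null law dominates $Q[\nu]$.*

*Proof.* (i) Draw $\Gamma$ from the admissible law. Given $O$, the matrix $(g,Z_{q-1}(\Gamma,\tilde R))O$ has a law in $\mathcal N_2(I_q)$. The matrix $W$ differs from it by $v\mu'$, where $\mu'$ is $(\tau q)^{1/2}$ times the first row of $O$.

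(ii) Given $(g,\tilde R)$, draw $\Gamma_0$ from the stated law on $G$, and from any $q$-admissible law off $G$. The $R_i^2$ are independent $\chi_q^2$ variables, so $HZ_q(\Gamma_0,R)$ has a null law. The distances between rows determine the Gram matrix of the centered rows. By (C.1), $HW$ and $HZ_q(T\Gamma,R)$ therefore have the same Gram matrix. Both are rotation invariant given $(g,\tilde R,\Gamma)$, so their conditional laws agree. □

**D. Proofs of Lemmas 2 and 3 for $t=2$.** For Lemma 2 we allow $2n^{3/2}\le q\le n^2$, which will also be needed for Theorem 4. Fix $\tau>0$ and $L\ge1$. Let the $\zeta_{ij}$ $(i<j)$ be independent standard normal variables conditioned on $[-L,L]$. For a symmetric matrix $F$ with entries $O(1/n)$, define $\Gamma\in\mathcal U$ by
$$\Gamma_{ij}=F_{ij}+q^{-1/2}\zeta_{ij}\qquad(i<j).$$
Then $E\Gamma=I_n+F+o(1)$. By (F1), also $\Gamma=I_n+F+o(1)$ on an event $\mathcal A$ of probability at least $1-q^{-4}$. By (F2) and (C.2), the entries of $\Gamma$ have laws at most $A\beta_{q-1}$, and on $G$ those of $T\Gamma$ have conditional laws at most $A\beta_q$. Here
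$$A=O(1),\qquad\text{and}\quad A=\{2\Phi(L)-1\}^{-1}+o(1)\ \text{ if }q=o(n^2).\tag{D.1}$$

*Lemma 2 (ii).* Take $F=\tau vv'$ and a constant $w>0$ with $w(1+\tau)<1$ and $\limsup wA<1$. Apply Lemma C.1 (ii) to $w$ times the law of $\Gamma$. Form $Z=Z_q(\cdot,R)$ from the resulting admissible law and independent lengths $R$. Since $q^{-1/2}\mathrm{diag}(R)=I_n+o_P(1)$, we obtain
$$P\big(\|Z'v\|^2/q\ge1+\tau-o(1)\big)\ge w-o(1).\tag{D.2}$$
Now set $q=n^2$ and $\tau=K$.

*Lemma 2 (i).* We choose $F$ so that $\Gamma$ and $T\Gamma$ are both positive definite. Put $\Delta=-\tau D$ and fix $0<\epsilon<1/2$. Let
$$f(x)=\begin{cases}0,&|x|\le\epsilon,\\ \max(1,|x|+\epsilon)-1-\max(x,0),&|x|>\epsilon,\end{cases}$$
and take $F=f(\Delta)$. Since $|f(x)|\le x^2/\epsilon$, we can write $F=\Delta M\Delta$ with $\|M\|\le1/\epsilon$. The columns of $\Delta$ have length $O(n^{-1/2})$, so the entries of $F$ are $O(1/n)$.

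Put $m=\max(1,\|\Delta\|)+\epsilon$. For $|x|\le\|\Delta\|$, both $1+f(x)$ and $1+f(x)+x$ lie in $[\epsilon,m]$. By (C.3), $\Gamma$ and $T\Gamma$ are therefore positive definite on $\mathcal A\cap G$, and their conditional means on $G$ are at most $(m+o(1))I_n$.

Take a constant $w>0$ such that
$$\limsup wm<1,\qquad\limsup wA<1.\tag{D.3}$$
Lemma C.1 (ii) applies to $w$ times the law of $\Gamma$ in dimension $q-1$. On $G$ it also applies to $w$ times the conditional law of $T\Gamma$ in dimension $q$. Thus both parts of Lemma C.2 apply with $\nu$ equal to $(1-2/q)w$ times the law of $\Gamma$ restricted to $\mathcal A$. We obtain a null law and an alternative law of strength $\tau$ with overlap at least $w-o(1)$. Again set $q=n^2$ and $\tau=K$.

*Lemma 3.* Now $q\ge n^2$ and $\tau=c_0n/\sqrt q$, so that $\|\tau D\|\le1/2$ and $\sqrt q\,\tau D_{ij}\le1/2$. For integers $1\le d\le\log q$, let $m_d$ be the $\beta_{q-1}$-probability of $\{x:d-1\le\sqrt q|x|<d\}$. Let $\nu_d$ be the law on $\mathcal U$ whose entries are independent draws from $\beta_{q-1}$ conditioned on this set. Its mean is $I_n$. By (F1), the set $\mathcal A=\{\|\Gamma-I_n\|\le1/4\}$ has $\nu_d$-probability at least $1-q^{-4}$. Put $Q_d=Q[\nu_d|_{\mathcal A}]$.

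The measure $\sum m_d\nu_d|_{\mathcal A}$ has marginals at most $\beta_{q-1}$ and mass at least $1-2q^{-4}$. Lemmas C.1 (i) and C.2 (i) give an alternative law
$$Q\ge\tilde Q:=(1-2q^{-3})\sum_dm_dQ_d,$$
and $\tilde Q$ has mass at least $1-q^{-2}$.

Next put $w_d=m_de^{-2d}/4$, and consider $\sum w_dT\nu_d$ on $G$. By (F2) with $h=1$, the marginals of $T\nu_d$ are at most $2e^dm_d^{-1}\beta_q$. Hence those of the sum are at most $\frac12\sum e^{-d}\beta_q\le\beta_q$. By (C.3), $T$ maps $\mathcal A$ into $\mathcal U_+$, and the integral of $\Gamma$ against the sum is at most $2\sum w_dI_n\preceq I_n/2$. Lemmas C.1 (ii) and C.2 (ii) give a null law $P\ge\frac12\sum w_dQ_d$.

With $f_d=dQ_d/dP$ we have $\sum w_df_d\le2$. The Cauchy–Schwarz inequality yields
$$\int\Big(\frac{d\tilde Q}{dP}\Big)^2dP\le\int\Big(\sum_dw_df_d\Big)\Big(\sum_d\frac{m_d^2}{w_d}f_d\Big)dP\le8\sum_dm_de^{2d}\le C,$$
because $m_d\le3\phi(d-1)$. □

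**E. Proof of Theorem 2.** If (3) holds, then $r_t/\mathrm{tr}(\Sigma)\to0$ by (2) and A3, and Theorem 1 gives consistency.

For the converse we need two observations. First, for every $q\ge p$ there is a $q\times p$ matrix $\Lambda$ with
$$\Lambda'\Lambda=\Sigma,\qquad\Lambda\Lambda'=\mathrm{diag}(\sigma_1,\dots,\sigma_q).$$
Right multiplication by $\Lambda$ maps $\mathcal N_t(\Omega)$ into $\mathcal N_t(\Lambda'\Omega\Lambda)$. Second, let $u$ be a uniform unit vector in $\mathbb R^N$. Then $N\sum_{a\le N}\sigma_au_a^2$ has mean $s_t$ and second moment at most $3s_t^2$. The Paley–Zygmund inequality gives
$$P\Big(N\sum_{a\le N}\sigma_au_a^2\ge s_t/2\Big)\ge\frac1{12}.\tag{E.1}$$

Suppose that $s_t\ge\eta\,\mathrm{tr}(\Sigma)$ along a subsequence, with $0<\eta\le1$. Choose $\ell\notin J_*$ and write $P_{J_*\cup\{\ell\}}-P_{J_*}=vv'$. Take $Z$ from Lemma 2 (ii) with $K=6\alpha/\eta$. Multiply it by an independent Haar matrix, append independent standard normal columns if $p>N$, and multiply by $\Lambda$. The resulting $\mathcal E$ has a law in $\mathcal N_t(\Sigma)$.

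By (E.1), $\|\mathcal E'v\|^2\ge3\alpha\,\mathrm{tr}(\Sigma)$ with probability at least $c_K/12$. By Lemma 1, $0<\mathrm{tr}(S)\le2\,\mathrm{tr}(\Sigma)$ with probability tending to one. When both hold, $J_*\cup\{\ell\}$ has a smaller criterion value than $J_*$. □

**F. Proof of Theorem 3.** Suppose that $\delta^2/\rho_t\to\infty$, and let the true covariance matrix lie between $\Sigma/2$ and $\Sigma$. Its value of $r_t$ is at most $\rho_t$. For the stated $\alpha$, its value of $\gamma$ lies between $\delta\rho_t^{1/2}/2$ and $\delta\rho_t^{1/2}$. Theorem 1 gives uniform consistency.

For the converse, let $v$ be the normalized vector $(I_n-P_{\omega\setminus\{k\}})x_k$. Suppose that $Z_0$ and $(Z_1,\mu,\Omega)$, on a common probability space, generate a null law and an alternative law in a dimension $q\ge p$. We claim that
$$\overline{\mathcal R}_t(\delta,\Sigma)\ge P\Big(HZ_0=H(Z_1+v\mu'),\ \sum_a\sigma_a\mu_a^2\ge\delta^2\Big),\tag{F.1}$$
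and that the same bound holds for $\mathcal R_t$ if $\Omega=I_q$.

To prove this, take $\Theta_0$ with $\theta_k=0$ and put
$$Y_0=X\Theta_0+Z_0\Lambda,\qquad Y_1=X\Theta_0+(Z_1+v\mu')\Lambda.$$
Given $(\mu,\Omega)$, the matrix $Y_1$ follows the regression model with $\delta_k^2=\sum\sigma_a\mu_a^2$. Since $\mu$ is bounded, we can fix $\theta_2,\dots,\theta_{k-1}$ so large that $\delta_2,\dots,\delta_{k-1}\ge\delta$ in both models.

Draw the intercept $\theta_1$ independently from $N(0,MI_p)$. As $M\to\infty$ with $n$ fixed, the conditional law of the sample mean of either matrix, given the other random quantities, approaches $N(0,MI_p)$ in total variation. We can therefore couple the two intercepts so that the sample means agree with probability tending to one. On the event in (F.1) we then have $Y_0=Y_1$. Any rule either includes $k$ wrongly for $Y_0$ or omits it wrongly for $Y_1$. This proves (F.1).

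Now suppose that $\delta^2\le K\rho_t$ along a subsequence, with $K\ge1$. Passing to a further subsequence, assume that $s_t/\rho_t\to\eta$.

*Case $\eta>0$.* In the first $N$ coordinates, take a maximal coupling of the laws in Lemma 2 (i), with strength at least $K_1=4K/\eta$. Multiply both matrices by the same independent Haar matrix. The direction of $\mu$ is then uniform and independent of the event that the coupling succeeds. If $p>N$, append the same independent standard normal columns to both matrices. For large $n$ we have $K_1s_t/2\ge\delta^2$. By (E.1), the right side of (F.1) is at least $c_{K_1}/12$.

*Case $\eta=0$.* Cover $\{1,\dots,p\}$ by consecutive blocks $b=1,2,\dots$ of sizes $q_b$, where $q_b=N$ for $t=3,4$ and $q_b=bN$ for $t=2$. Let $\underline\sigma_b$ be the smallest $\sigma_a$ in block $b$, and put
$$u_b=(Nq_b)^{1/2}\underline\sigma_b,\qquad U^2=\sum_bu_b^2.$$
Since $q_{b+1}\le2q_b$, we have $N\sum_{a>N}\sigma_a^2\le2U^2$. Hence $U\ge\rho_t/2$ for large $n$. Further, $u_b^2\le bs_t^2$, and $q_1+\cdots+q_b\ge bq_b/2$ gives $u_b^2\le2U^2/b$. Multiplying these two bounds, we get
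$$\max_bu_b^2\le\sqrt2\,s_tU=o(U^2).$$

Let $K_1=4K/c_0$ and $w_b=K_1u_b/U$. Then $w_b\le1$ for large $n$, and $\sum w_b^2=K_1^2$. Take $P_b,Q_b,\tilde Q_b$ from Lemma 3 in dimension $q_b$. Use the null law $P=\bigotimes P_b$ and the alternative law $\bigotimes\{(1-w_b)P_b+w_bQ_b\}$.

Under the alternative, $\sum\sigma_a\mu_a^2\ge c_0\sum u_b\chi_b$, where the $\chi_b$ are independent Bernoulli variables with means $w_b$. The right side has mean $4KU\ge2\delta^2$ and variance at most $c_0^2K_1U\max u_b=o(U^2)$. Thus $\sum\sigma_a\mu_a^2\ge\delta^2$ with probability tending to one.

The alternative law dominates $\bigotimes\{(1-w_b)P_b+w_b\tilde Q_b\}$. This measure has mass $1-o(1)$, because $\sum q_b^{-2}=O(n^{-4})$ when $t=2$. Its density $f$ with respect to $P$ satisfies
$$\int f^2dP\le\prod_b(1+Cw_b^2)\le\exp(CK_1^2).$$
By (B.1) the overlap is bounded away from zero. A maximal coupling and (F.1) complete the proof. □

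**G. Proof of Theorem 4.** Here $P_\omega-P_{\{1\}}=vv'$ with $v_i=\pm n^{-1/2}$ and $v'\mathbf 1_n=0$. The criterion compares $\|Y'v\|^2$ with $\alpha\,\mathrm{tr}(S)$. By Lemma 1, $\mathrm{tr}(S)/p\to1$ in probability, uniformly over $\mathcal N_2(I_p)$.

*Upper bound in (i).* Since $E\|\mathcal E'v\|^2=p$, Markov's inequality gives the bound $1/\alpha$. Next, let $\bar x$ be the average of $x_{ij}=nv_iv_j\varepsilon_i'\varepsilon_j/\sqrt p$ over $i\ne j$. Then
$$\|\mathcal E'v\|^2/p=1+(n-1)p^{-1/2}\bar x+o_P(1).$$
The $x_{ij}$ have a common law with unit variance, which tends to $N(0,1)$. We use the convexity bound of Meilijson and Nádas (1979). For $y=\phi(z)/\{1-\Phi(z)\}$, Markov's and Jensen's inequalities give
$$P(\bar x\ge y)\le\frac{E\max(x_{12}-z,0)}{y-z}\to\frac{\phi(z)-z\{1-\Phi(z)\}}{y-z}=\Psi(y).$$
When $c>0$, let $y$ increase to $(\alpha-1)\sqrt c$.

*Lower bound in (i).* There is nothing to prove for $c=\infty$. Otherwise fix $\alpha_1>\alpha$ and $0<w<\min\{1/\alpha_1,\Psi((\alpha_1-1)\sqrt c)\}$.

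If $c>0$, choose $z$ with $\phi(z)/\{1-\Phi(z)\}=(\alpha_1-1)\sqrt c$. Let $\Gamma_{ij}$ be $nv_iv_j$ times an independent draw from $\beta_p$ conditioned to exceed $z/\sqrt p$. Then $E\Gamma=I_n+(\alpha_1-1)vv'+o(1)$. By (F1), Lemma C.1 (ii) applies to $w$ times the law of $\Gamma$. As in (D.2), we obtain a law in $\mathcal N_2(I_p)$ under which $\|\mathcal E'v\|^2/p\ge\alpha_1-o(1)$ with probability at least $w-o(1)$.

If $c=0$, put $q=\max\{p,\lceil2n^{3/2}\rceil\}=o(n^2)$. By (D.1), we may use (D.2) with $\tau=\alpha_1-1$ and large $L$. Keep the first $p$ columns of $Z$. The vector $Z'v$ is spherically distributed and $p\to\infty$, so these columns carry a fraction $(p/q)(1+o_P(1))$ of its squared length. The same conclusion follows.

In both cases, let $w$ increase to its bound and let $\alpha_1$ decrease to $\alpha$.

*Proof of (ii).* The rule $\hat J=\omega$ has risk one. If $\vartheta>1$, take $1<\alpha<\vartheta$. The probability of false inclusion is at most $1/\alpha+o(1)$. If $\delta_2\ge\delta$, then $Y'v=\mu+\mathcal E'v$ with $\|\mu\|=\delta_2$, and $\mu'\mathcal E'v$ has variance $\delta_2^2$. Hence
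$$\|Y'v\|^2\ge\delta_2^2+2\mu'\mathcal E'v=\delta_2^2(1+o_P(1))$$
uniformly, so the probability of omission tends to zero. Letting $\alpha$ increase to $\vartheta$ gives the upper bound.

For the lower bound, take $q=\max\{p,\lceil2n^{3/2}\rceil\}$ and $\tau>\vartheta$. In this design $D=\mathbf 1_n\mathbf 1_n'/n-vv'$, so $\|D\|=1$. By (D.1), every $w<\min(1,1/\tau)$ satisfies (D.3) for small $\epsilon$ and large $L$. Appendix D then gives overlap at least $w-o(1)$. In that construction $\mu$ is uniform on a sphere, so $\sum_{a\le p}\mu_a^2=\tau p(1+o_P(1))$, which exceeds $\delta^2$ with probability tending to one. By (F.1), $\liminf\mathcal R_2(\delta,I_p)\ge w$. Let $w$ increase to its bound and let $\tau$ decrease to $\vartheta$. □
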